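# Causal Discovery under Arbitrary Bounded Measurement Error: A Large-Scale Darmois–Skitovich Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery under measurement error usually assumes that the errors are independent of one another and of the target variables. Rounding, recall bias and cross-talk between instruments all violate this assumption. We study linear non-Gaussian acyclic models whose measurements carry, besides a light-tailed random error, a bounded error of unknown size that may depend on everything else. Every causal graph then fits every distribution arbitrarily well. Nevertheless, exact identification is possible. We prove a large-scale Darmois–Skitovich theorem, in which the Gaussian laws are replaced by an explicit class of laws that are *Gaussian at infinity*. If no exogenous noise has an everywhere finite moment generating function, the whole graph and all its weights are identifiable. If every noise has one and none is Gaussian at infinity, the mixing columns that overcomplete independent component analysis (OICA) identifies under random error remain identifiable. The exceptional class is sharp, and neither result needs faithfulness. We also show that the Transformed Independent Noise (TIN) condition keeps its graphical meaning for noise laws under which OICA loses uniqueness.

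## 1 Introduction

Non-Gaussianity makes it possible to orient causal relations from observational data. In the linear non-Gaussian acyclic model (LiNGAM [2]) it determines the entire graph, provided the variables are recorded exactly. In practice they seldom are, and the errors are often systematic [19]. In a study of smoking and lung health, respondents round their consumption to whole packs, sick respondents recall it differently from healthy ones, and those who understate smoking also understate drinking. These errors depend on the true value, on its effects, and on each other.

Let $\tilde X=(\tilde X_1,\dots,\tilde X_n)$ be the target variables and $X$ their measurements. We consider the model

$$\tilde X=A\tilde X+\tilde E=B\tilde E,\qquad X=\tilde X+E+\Delta. \tag{1}$$

Here $A$ is the weight matrix of a directed acyclic graph, with $A_{ij}\ne0$ when $j\to i$, and $B=(I-A)^{-1}$. The noises $\tilde E_j$ are independent. The *random error* $E$ is independent of $\tilde E$ and has independent coordinates with all exponential moments; it may be Gaussian, or zero. The *arbitrary error* $\Delta$ is almost surely bounded. Its bound is unknown and may be large, and its joint law with $(\tilde E,E)$ is unrestricted. A bounded term $\Gamma$ added to the structural equations changes $X$ by $B\Gamma$, so (1) also covers bounded nonlinearities and bounded confounding effects.

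Earlier work treats $\Delta=0$. Zhang et al. [3] identify the ordered group decomposition of the graph by OICA. Dai, Spirtes and Zhang [1] introduce TIN, which uses only independence tests and takes the same value on measured and latent variables. Finer equivalence classes, hidden variables and cycles are treated in [4, 5, 6], all from exactly independent sources. Anchored causal inference [7] allows non-additive measurements, but each still depends only on its own target. When independence is only approximate, the known conclusions are approximate too. This is so for the stability theory of Gaussian characterizations [9, 10] and for perturbed ICA [11], whose bounds grow with the perturbation. Closest in spirit to our approach are identification at infinity in econometrics [13] and the recovery of causal order from extremes [12], which assumes regularly varying noises with a common tail index. To our knowledge, it has not been determined which noise laws permit exact identification in (1).

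This paper makes three contributions. **1)** We prove a large-scale Darmois–Skitovich theorem with an exact exceptional class, and extend the invariance of TIN to arbitrary bounded errors. **2)** We prove exact identifiability in (1). When the noises share one law up to scale, the result is a dichotomy over *all* laws, with no moment, density or tail-regularity assumption (Corollary 1). **3)** We extend identifiability to several classes of unbounded errors, and give a consistent estimator that does not know the error bound.

## 2 Motivation: Bounded Errors and Structural Information

We first note how flexible model (1) is.

**Proposition 1** (Every graph nearly fits). *Fix $A$ and the noise laws, and let $E=0$. For every law $P$ on $\mathbb R^n$ and every $\varepsilon>0$, some bounded $\Delta$ puts the law of $X$ within total variation distance $\varepsilon$ of $P$.*

Indeed, take $U\sim P$ and $\Delta=(U-\tilde X)\mathbf 1\{|U-\tilde X|\le K\}$ with $K$ large. Structural information can therefore survive only at large scales.

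**Example 1** (TIN on a chain). Let $\tilde X_1\to\tilde X_2\to\tilde X_3$, with weight $b$ on the second edge. When $\Delta=0$, the variable $R=bX_2-X_3$ is independent of $X_1$ [1]. Adding $\operatorname{sign}(R)$ to $X_1$ destroys this independence whenever $R$ takes both signs. Still, $(R,X_1)$ stays within distance 1 of an independent pair.

One might expect that unbounded non-Gaussian noises always outgrow a bounded error, so that the usual theory carries over. The next two examples, verified in Appendix A.2, show that this is false.

**Example 2** (A bounded error reverses an edge). Let $L$ and $S$ be independent, with densities proportional to $e^{-|x|}$ and $e^{-x^4}$. The model $\tilde X_1=L,\ \tilde X_2=\tilde X_1+S$ can be coupled within a bounded distance to the reversed model $\tilde X_2=L,\ \tilde X_1=\tilde X_2-S$.

**Example 3** (OICA loses uniqueness). Let $S_1,S_2,S_3$ be independent with density proportional to $e^{-\frac34|x|^{4/3}}$, and let $v_j$ be the unit vector in $\mathbb R^2$ at angle $\theta+\pi j/3$. For any two values of $\theta$, the mixtures $\sum_jv_jS_j$ can be coupled within a bounded distance.

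We thus need to find out which part of the theory survives, and for which noises.

## 3 With Large-Scale Independence Condition

### 3.1 Notations

Write $U\approx V$ if the laws of $U$ and $V$ have a coupling in which $|U-V|$ is almost surely bounded. By gluing couplings, this is an equivalence relation on laws. It is preserved by linear maps, and by adding independent vectors with a common law to the two sides.

A random vector $U$ is **light** if $\Lambda_U(t)=\log\mathbb E e^{t^\top U}$ is finite for all $t$. Otherwise it is **heavy**. In this usage the Laplace, logistic and gamma laws are heavy, as are the lognormal and Student laws. A sum of light vectors is light, and a sum of independent vectors is light only if each term is. If $U$ is light and $U\approx V$, then $V$ is light and

$$|\Lambda_U(t)-\Lambda_V(t)|\le C|t|\quad\text{for all }t. \tag{2}$$

The positive constants $C,c$ may depend on the models and change from line to line. We write $b_j$ for column $j$ of $B$, which lists the total effects of variable $j$, and $e_i$ for the standard basis vectors.

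### 3.2 Large-Scale Independence and its Characterization

**Definition 1** (Large-scale independence). We write $U\perp_\infty V$ if $(U,V)\approx(U',V')$ for some independent $U',V'$.

**Definition 2** (Gaussian at infinity). A light real variable with cumulant generating function $\Lambda$ is *Gaussian at infinity*, with parameter $\sigma\ge0$, if for some $C$

$$|\Lambda(s+u)-\Lambda(s)-\Lambda(u)-\sigma^2su|\le C(|s|+|u|)\quad\text{for all }s,u\in\mathbb R.$$

The class contains every law with $\Lambda(s)=\sigma^2s^2/2+O(|s|)$, including bounded laws and finite Gaussian mixtures.

Membership is usually easy to rule out. It forces $\Lambda(s)/s^2\to\sigma^2/2$ as $s\to\pm\infty$, by (4) below. If $\sigma=0$, it forces the variable to be bounded: taking $u=-s$ shows that the difference of two independent copies is bounded. Hence the following light laws are not Gaussian at infinity: Poisson laws, asymmetric skew-normal laws, densities proportional to $e^{-|x|^\alpha}$ with $1<\alpha\ne2$, and all unbounded light laws on a half-line.

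**Theorem 1** (Large-scale Darmois–Skitovich theorem). *Let $S_1,\dots,S_m$ be independent and light, and let $U=\sum_j a_jS_j$ and $V=\sum_j c_jS_j$. Suppose the vectors $(a_j,c_j)$ with $a_jc_j\neq0$ are pairwise non-parallel. If $U\perp_\infty V$, then every $S_j$ with $a_jc_j\ne0$ is Gaussian at infinity.*

*Conversely, let $S_1,S_2$ have any common law that is Gaussian at infinity, and let $N_1,N_2$ be standard Gaussian, all four independent. Then $S_1+S_2+N_1\perp_\infty S_1-S_2+N_2$.*

The classical proof [8] combines finite differences with the theorems of Marcinkiewicz and Cramér. Both theorems fail at large scale. The sources in Example 3 have a quartic cumulant generating function up to $O(|s|)$. The difference of two independent standard half-normal variables is Gaussian at infinity, although neither term is. We replace the first theorem by a positivity argument. The failure of the second is the reason for the non-parallel condition.

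### 3.3 Graphical Criteria of Large-Scale TIN

For disjoint vertex sets $Z,Y$, define from the observed law

$$\Omega^\infty_{Z;Y}=\{\omega:\ \omega^\top X_Y\perp_\infty X_Z\}.$$

**Theorem 2** (Invariance and graphical criteria). *In model (1), suppose the noises are light and no nonzero linear combination of them is Gaussian at infinity. Then*

$$\Omega^\infty_{Z;Y}=\{\omega:\ \omega^\top\tilde X_Y\text{ is independent of }\tilde X_Z\}.$$

*Consequently, for edge weights outside a Lebesgue-null set, $|Y|-\dim\Omega^\infty_{Z;Y}$ is the minimum size of a vertex cut from the ancestors of $Z$ (including $Z$) to $Y$.*

The last sentence follows from the first by [1, Theorem 2], which gives this formula for the error-free subspace. Only the variables in $Z\cup Y$ need to be measured, so hidden variables are allowed. The noises of Example 3 satisfy the hypothesis. Thus TIN can remain valid when an overcomplete mixing matrix is no longer unique.

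### 3.4 Heavy Sources

For heavy sources, (2) is unavailable. A different argument shows that in square mixtures there are no exceptional heavy laws.

**Theorem 3** (Heavy directions are determined). *Let $S,S'$ be random vectors in $\mathbb R^n$, each with independent coordinates, and let $B,B'$ be invertible matrices. Let $N,N'$ be light vectors, with $N$ independent of $S$ and $N'$ independent of $S'$. If $BS+N\approx B'S'+N'$, then every column $b_j$ with $S_j$ heavy is parallel to a column of $B'$.*

The tails may be irregular and may differ arbitrarily between sources.

## 4 Identifiability for Measurement Error Models

### 4.1 Identifiability of Causal Effects

An **explanation** of a law is a tuple $(A,\tilde E,E,\Delta)$ as in (1) that generates it.

**Theorem 4** (Identifiability under arbitrary bounded error). *Let $(A,\tilde E,E,\Delta)$ and $(A',\tilde E',E',\Delta')$ be explanations of the same law. The laws of the $\tilde E'_k$ are unrestricted.*

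**1)** *If $\tilde E_j$ is heavy, then $b_j$ is parallel to a column of $B'$. If all the noises $\tilde E_j$ are heavy, then $A'=A$.*

**2)** *Suppose $\tilde E$ is light. If $j$ has a child and $\tilde E_j$ is not Gaussian at infinity, then $b_j$ is parallel to a column of $B'$.*

**3)** *Suppose $E=E'=0$, and let $\mathcal H$ be the span of the columns $b_l$ with $\tilde E_l$ heavy. If $\tilde E_j$ is light and not Gaussian at infinity, then $b_j$ is parallel modulo $\mathcal H$ to a column of $B'$. If every $\tilde E_j$ is of this kind, then $A'=A$.*

Consider the models whose noises are all light and not Gaussian at infinity. Within this class, part 2 determines the non-leaf columns of $B$ up to order and scale. This is exactly what OICA supplies when $\Delta=0$, since leaf columns are parallel to those of $E$. The ordered group decomposition [3] and the direct ordered grouping class [4, 5] are derived from these columns. They therefore remain identifiable, under the faithfulness assumptions of those papers.

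The mixture in part 2 is overcomplete, and it avoids the failure in Example 3 because of acyclicity. The structural equation of $j$ does not involve any child of $j$. This lets us isolate $\tilde E_j$ with four finite differences instead of five, which excludes quartic terms. In part 3, Example 2 shows that "modulo $\mathcal H$" cannot be removed.

### 4.2 Sharpness of the Exceptional Class

**Theorem 5** (Replacement by Gaussian noises). *In model (1), suppose $E$ is Gaussian with positive variances. Then the law of $X$ has an explanation with the same $A$ in which every noise that is Gaussian at infinity, with parameter $\sigma_j$, is replaced by $\mathcal N(0,\sigma_j^2)$. If all noises are Gaussian at infinity, then every ordering of the variables is a causal order of some explanation.*

Theorems 4 and 5 give the following dichotomy.

**Corollary 1.** *Let $\mu$ be any nondegenerate law on $\mathbb R$, and let the noises be nonzero multiples of independent variables with law $\mu$.*

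- *If $\mu$ is not Gaussian at infinity, every non-leaf column of $B$ appears, up to scale, in every explanation.*
- *If $\mu$ is Gaussian at infinity and $E$ is Gaussian with positive variances, the observed law is compatible with every causal order.*

### 4.3 Unbounded Errors

Boundedness can be weakened to a comparison of tails.

**Theorem 6.** *Let $B\tilde E$ and $B'\tilde E'$ be linear acyclic models with independent noises. Suppose $B\tilde E+\Delta$ and $B'\tilde E'+\Delta'$ have the same law, where the errors may be unbounded and may depend arbitrarily on the noises. Then $A'=A$ in each of the following cases.*

**1)** *For some $p>0$, both errors lie in $L^p$ and no $\tilde E_j$ does.*

**2)** *Both errors are light, every $\tilde E_j$ is heavy, and for some $c>0$ we have $\mathbb P(|\tilde E_i|>t)\le\mathbb P(|\tilde E_j|>ct)$ for all $i,j$ and all large $t$.*

**3)** *For some $\beta>1$, both errors have cumulant generating functions $o(|t|^\beta)$, and $\Lambda_{\tilde E_j}(s)/|s|^\beta\to\kappa_j^\pm<\infty$ as $s\to\pm\infty$. For every $j$ we require $\kappa_j^++\kappa_j^->0$, and also $\kappa_j^+\ne\kappa_j^-$ if $\beta=2$.*

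For instance, a LiNGAM with Laplace noises is fully identifiable under arbitrarily dependent sub-Gaussian errors of any size.

## 5 Estimating the Weight Matrix

Suppose $E=0$. For an integer $m\ge1$, let $\mathcal M_m$ be the set of laws that have an explanation with zero random error, $\max_{ij}|A_{ij}|\le m$ and $|\Delta|\le m$. Fix continuous functions $g_l:\mathbb R^n\to[-1,1]$, $l\geq1$, that determine weak convergence, and put

$$d(P,P')=\sum_l2^{-l}\Big|\int g_l\,dP-\int g_l\,dP'\Big|.$$

Let $P_N$ be the empirical law of $N$ independent samples. Take the smallest $m$ for which some law in $\mathcal M_m$ is at distance less than $N^{-1/3}$ from $P_N$. Let $\hat A_N$ be the weight matrix of an explanation of such a law that obeys the bounds $m$.

**Theorem 7** (Consistency). *Suppose $E=0$ and the noises are either all heavy, or all light and not Gaussian at infinity. Then $\hat A_N\to A$ almost surely.*

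The estimator uses neither the error bound nor the type of the tails. We do not claim that it is computationally efficient. By Proposition 1, no estimator is uniformly consistent when the error bound is unrestricted.

## 6 Conclusion and Discussions

For a wide class of noises, causal structure survives bounded measurement errors of any size and any dependence. Non-Gaussianity is replaced by non-Gaussianity at infinity, and this replacement is necessary. The results concern identifiability, and we report no experiments. They do not replace the theory for $\Delta=0$, which also covers bounded noises and heavy random errors.

Three questions remain. **1)** What are the optimal estimation rates when the error bound and the tails are specified? **2)** When light and heavy noises coexist, for exactly which laws does the ambiguity of Example 2 occur? **3)** Our sharpness result uses a Gaussian random error. Is the exceptional class smaller when $E$ is known to vanish?

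## A Proofs of Main Results

### A.1 A Lemma on Finite Differences

Call a continuous function $f$ *quasi-additive* if

$$|f(s+u)-f(s)-f(u)|\le C(|s|+|u|)\quad\text{for all }s,u. \tag{3}$$

Iterating $|f(2s)-2f(s)|\le2C|s|$ gives

$$|f(s)|\le C\big(1+|s|\log(2+|s|)\big). \tag{4}$$

Definition 2 says that $\Lambda(s)-\sigma^2s^2/2$ is quasi-additive. Write $\nabla_hF(t)=F(t+h)-F(t)$ and $D_rF(s_1,\dots,s_r)=\nabla_{s_1}\cdots\nabla_{s_r}F(0)$. The next proof uses Hyers's doubling argument [14]. It cannot be continued down to additive functions [15], which accounts for the form of Definition 2.

**Lemma 1.** *Let $\Lambda$ be the cumulant generating function of a light real variable, and let $r\ge2$. If $|D_r\Lambda(s)|\le C|s|$ for all $s\in\mathbb R^r$, then $\Lambda=P+f$, where $f$ is quasi-additive and $P(s)=\sum_{d=2}^{r-1}\kappa_ds^d$. Either $P=0$, or $P$ has even degree and positive leading coefficient. In particular, if $r\le4$, the variable is Gaussian at infinity.*

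*Proof.* Let $F$ be continuous with $F(0)=0$, and suppose $|D_{q+1}F(s)|\le C|s|$ for some $q\ge2$. Since $\nabla_{a+b}=\nabla_a+\nabla_b+\nabla_a\nabla_b$, the failure of $D_qF$ to be additive in one argument is a value of $D_{q+1}F$. Doubling the arguments one at a time gives

$$|D_qF(2s)-2^qD_qF(s)|\le C|s|.$$

As $q\ge2$, the functions $2^{-qm}D_qF(2^ms)$ converge locally uniformly to a function $L$ with $|L(s)-D_qF(s)|\le C|s|$. The limit is continuous and additive in each argument, so $L(s)=\kappa s_1\cdots s_q$. This is $D_q$ applied to $x\mapsto\kappa x^q/q!$. After subtracting that monomial from $F$, we have $|D_qF(s)|\le C|s|$.

Start from $F=\Lambda$ and repeat this step for $q=r-1,\dots,2$. The remainder satisfies (3). By Jensen's inequality $\Lambda$ lies above a linear function, so (4) gives the claim about the leading term of $P$. ∎

### A.2 Constructing Bounded Couplings

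We use Strassen's theorem [17]: two laws $\mu,\nu$ on $\mathbb R^n$ can be coupled within distance $r$ if and only if $\mu(F)\le\nu(F^r)$ for every closed $F$, where $F^r$ is the closed $r$-neighborhood.

**Lemma 2.** *Two laws $\mu,\nu$ on $\mathbb R^n$ with positive densities $p,q$ can be coupled within a bounded distance under either of the following conditions.*

*(a) On some region $\{|x|>R\}$ there is an injective, locally Lipschitz map $\Phi$ with $|\Phi(x)-x|\le r$, Jacobian at least $2^{-n}$ almost everywhere, and $\min(p,q)(\Phi(x))\ge2^n\max(p,q)(x)$.*

*(b) Both $-\log p$ and $-\log q$ equal $W(x)+O(1+|x|^a)$, where $a>0$ and $W$ is convex with $W(x)\ge c|x|^{1+a}-C$.*

*Proof.* (a) For Borel $F\subset\{|x|>R\}$, a change of variables gives $\mu(F)\le\nu(\Phi F)$ and $\nu(F)\le\mu(\Phi F)$. Put $r'=r+2R$ and let $F$ be closed. If $F$ misses the ball $\{|x|\le R\}$, then $\mu(F)\le\nu(F^{r'})$. Otherwise the complement $D$ of $F^{r'}$ misses the ball, and $\Phi D$ misses $F$. Then $\nu(D)\le\mu(\Phi D)\le1-\mu(F)$, which is the same inequality. Apply Strassen's theorem.

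(b) Take $\Phi(x)=(1-r/|x|)x$ and $R\ge2r$. The Jacobian is $(1-r/|x|)^{n-1}\ge2^{-n}$. For large $|x|$, convexity gives

$$W(x)-W(\Phi(x))\ge\frac r{|x|}\big(W(x)-W(0)\big)\ge\tfrac12cr|x|^a.$$

Choosing $r$ and then $R$ large gives (a). ∎

**Verification of Example 2.** In the coordinates $(\tilde X_1,\tilde X_2-\tilde X_1)$, the densities are $p\propto e^{-|x_1|-x_2^4}$ and $q\propto e^{-|x_1+x_2|-x_2^4}$, with the same normalizing constant. So $|\log(p/q)|\le|x_2|$. Let $\Phi$ move each coordinate towards zero by $\min(6,|x_i|/2)$. This raises $\log p$ by at least

$$\min(6,|x_1|/2)+|x_2|^3\min(6,|x_2|/2).$$

That quantity exceeds $2|x_2|+\log4$ whenever $|x_2|\ge2$ or $|x_1|\ge12$. Lemma 2(a) applies.

**Verification of Example 3.** Put $H(s)=\frac34\sum_j|s_j|^{4/3}$. The density at $x$ is a constant times the integral of $e^{-H}$ over the line $\{s:\sum_js_jv_j=x\}$. Let $W(x)$ be the minimum of $H$ on this line. The convex conjugate of $W$ is $\frac14\sum_j(v_j^\top t)^4=\frac9{32}|t|^4$. Hence $W(x)=c|x|^{4/3}$, with $c$ independent of $\theta$.

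Within distance 1 of the minimizer, the gradient of $H$ is $O(1+|x|^{1/3})$. The integral is therefore at least $e^{-W(x)-C(1+|x|^{1/3})}$. The part of the line where $H\le2W(x)$ has length $O(|x|)$, and elsewhere $e^{-H}\le e^{-W(x)}e^{-H/2}$. So the integral is at most $C(1+|x|)e^{-W(x)}$. Lemma 2(b) applies with $a=1/3$.

**Lemma 3.** *Let $U,V$ be light vectors whose cumulant generating functions both equal $\frac12t^\top\Sigma t+f(t)+O(1+|t|)$, with $f$ quasi-additive on $\mathbb R^n$. If $N$ is an independent nondegenerate Gaussian vector, then $U+N\approx V+N$.*

*Proof.* After an affine change of coordinates, $N$ is standard, with density $\varphi$. Put $K(t)=\Lambda_U(t)+|t|^2/2$ and $W(x)=\sup_t\{t^\top x-K(t)\}$. By strong convexity the supremum is attained at a point $t$ with $|t|\le|x-\mathbb EU|$. At this point $x=t+\mathbb E_tU$, where $\mathbb E_t$ denotes expectation under the law tilted by $e^{t^\top U}$. The density of $U+N$ is

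$$p(x)=\mathbb E\,\varphi(x-U)=e^{-W(x)}\,\mathbb E_t\,\varphi(\mathbb E_tU-U).$$

The last factor is at most $\varphi(0)$. By Jensen's inequality it is at least $\varphi(0)\exp(-\frac12\sum_i\operatorname{Var}_tU_i)$.

Let $\rho=\sqrt{1+|t|}$, and let $\xi$ be the difference of two independent copies of $U_i$ under the tilted law. By (3),

$$\log\mathbb E\cosh(\rho\xi)=\Lambda_U(t+\rho e_i)+\Lambda_U(t-\rho e_i)-2\Lambda_U(t)\le C\rho^2.$$

Since $y\mapsto\cosh(\rho\sqrt y)$ is convex, this gives $\mathbb E\xi^2\le C\rho^2$. Therefore $-\log p(x)=W(x)+O(1+|x|)$.

The same argument applies to $V$. The two functions $W$ differ by $O(1+|x|)$, because both maximizers are $O(1+|x|)$. Finally, $K(t)\le C(1+|t|^2)$ gives $W(x)\ge c|x|^2-C$. Apply Lemma 2(b) with $a=1$. ∎

**Lemma 4.** *Let $S_1,\dots,S_m$ be independent and Gaussian at infinity, with parameters $\sigma_j$, and let $v_j\in\mathbb R^n$. Let $E$ be an independent Gaussian vector with independent nondegenerate coordinates. Then*

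$$\sum_jv_jS_j+E\ \approx\ \sum_jv_j\sigma_jG_j+E',$$

*where the $G_j$ are standard Gaussian, the $E'_i$ are light, and all of these are independent.*

*Proof.* We may center $E$ and write $E=N+N^\circ$, with $N,N^\circ$ independent, identically distributed Gaussian vectors. Let $\tau_i=\operatorname{Var}N_i>0$. The vector $U=\sum_jv_jS_j+N^\circ$ has $\Lambda_U(t)=\frac12t^\top\Sigma t+f(t)$, where $f$ is quasi-additive and

$$\Sigma=\sum_j\sigma_j^2v_jv_j^\top+\operatorname{diag}(\tau_i).$$

With $g_i(s)=f(se_i)$, inequality (3) gives $f(t)=\sum_ig_i(t_i)+O(|t|)$.

Let $R$ have independent coordinates with densities proportional to $\exp(-x^2/(2\tau_i)+g_i(x/\tau_i))$. These are integrable by (4). Completing the square, with $G$ standard Gaussian, gives

$$\Lambda_{R_i}(s)=\tfrac12\tau_is^2+\log\mathbb E\,e^{g_i(s+G/\sqrt{\tau_i})}+\text{const}=\tfrac12\tau_is^2+g_i(s)+O(1+|s|),$$

where the last step uses (3) and (4). Lemma 3 now applies to $U$ and $V=\sum_jv_j\sigma_jG_j+R$. Take $E'=R+N$. ∎

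### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $J=\{j:a_jc_j\ne0\}$ and $\Lambda_j=\Lambda_{S_j}$. By (2), there are functions $\alpha,\beta$ vanishing at zero such that

$$\sum_{j\in J}\Lambda_j(a_js+c_ju)=\alpha(s)+\beta(u)+O(|s|+|u|). \tag{5}$$

Fix $j\in J$. Each of the other $|J|+1$ functions in (5) is constant along some direction $h$ with $(a_j,c_j)\cdot h=1$. Taking one difference along each of these directions gives $|D_{|J|+1}\Lambda_j(s)|\le C|s|$. So $\Lambda_j=P_j+f_j$ as in Lemma 1.

Subtract from (5) its values at $(s,0)$ and $(0,u)$. By (3),

$$\sum_{j\in J}\big[P_j(a_js+c_ju)-P_j(a_js)-P_j(c_ju)\big]=O(|s|+|u|).$$

The left side is a polynomial with no terms of degree below two, so it is zero. Suppose the largest degree $d$ of the $P_j$ exceeds two. Then $d$ is even, and the coefficients $\kappa_j$ of degree $d$ are nonnegative and not all zero. The coefficient of $s^2u^{d-2}$ is

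$$\binom d2\sum_{j\in J}\kappa_ja_j^2c_j^{d-2}>0,$$

a contradiction. Hence every $S_j$ with $j\in J$ is Gaussian at infinity.

For the converse, Lemma 4 shows that the given pair is equivalent to $(\sigma(G_1+G_2)+E_1',\ \sigma(G_1-G_2)+E_2')$, whose coordinates are independent. ∎

*Proof of Theorem 2.* The noises are non-Gaussian. By the classical Darmois–Skitovich theorem, $\omega^\top\tilde X_Y$ is independent of $\tilde X_Z$ exactly when they share no noise. In that case $\omega^\top(\tilde X+E)_Y$ is independent of $(\tilde X+E)_Z$, since $Y$ and $Z$ are disjoint. So $\omega\in\Omega^\infty_{Z;Y}$.

Conversely, suppose $\omega\in\Omega^\infty_{Z;Y}$ and $\omega^\top\tilde X_Y$ shares a noise with $\tilde X_z$ for some $z\in Z$. Then $\omega^\top(\tilde X+E)_Y\perp_\infty\tilde X_z+E_z$, and no coordinate of $E$ is shared. Merge the shared noises whose coefficient vectors are parallel. Theorem 1 then gives a nonzero linear combination of noises that is Gaussian at infinity, a contradiction. ∎

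### A.4 Proof of Theorem 3

The next two lemmas adapt Fernique's argument [16].

**Lemma 5.** *Let $S,S'$ each have independent coordinates, and let $S'=MS+\zeta$, with $M$ invertible and $\zeta$ arbitrary. Put $Q=M^{-1}$, $H_i(t)=\mathbb P(|S_i|>t)$ and $R(t)=\mathbb P(|\zeta|>t)$. For each $\theta\in(0,1)$ there are $C,c$ such that, for all large $t$,*

$$H_j(t)\le C\prod_{(i,k):\,Q_{ik}M_{kj}\ne0}H_i\big(\theta|Q_{ik}M_{kj}|\,t\big)+CR(ct). \tag{6}$$

*The factors with $i=j$ satisfy $\sum_k|Q_{jk}M_{kj}|\ge1$. If column $j$ of $M$ has at least two nonzero entries, there is also a factor with $i\ne j$.*

*Proof.* Choose $K$ so that, with probability at least $1/2$, $|S_i|\le K$ for all $i\ne j$. Suppose this event occurs, $|S_j|>t$ and $|\zeta|\le ct$. For $c$ small and $t$ large, $|S_k'|>\sqrt\theta|M_{kj}|t$ whenever $M_{kj}\ne0$. Independence within each vector gives

$$\tfrac12H_j(t)\le\prod_{k:\,M_{kj}\ne0}\mathbb P\big(|S'_k|>\sqrt\theta|M_{kj}|t\big)+R(ct).$$

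Bound each factor in the same way using $S=QS'-Q\zeta$, and expand the product. This proves (6).

The second claim follows from $(QM)_{jj}=1$. The third holds because two columns of $Q$ cannot both be multiples of $e_j$. ∎

**Lemma 6.** *Let $H\ge0$ be nonincreasing with limit zero, and let $R(t)=O(e^{-\lambda t})$ for every $\lambda$. Suppose that, for large $t$,*

$$H(t)\le C\max_{(r_a)}\prod_aH(r_at)+CR(ct).$$

*Here the maximum is over finitely many lists, each consisting of at least two positive numbers with sum greater than 1. Then $H(t)=O(e^{-\lambda t})$ for every $\lambda$.*

*Proof.* Fix $C\ge1$. Decrease the $r_a$ so that all are below 1 and each sum is still at least some $\eta>1$. Choose $t_0$ so that for $t\ge t_0$ the hypothesis holds, $H(t)\le1/(4C)$, and $CR(ct)\le e^{-t}/(4C)$.

For a small $\lambda\in(0,1]$, the bound $H(t)\le e^{-\lambda t}/(2C)$ holds on $[t_0,t_0/r_{\min}]$. If $t\ge t_0$ and the bound holds at all the points $r_at$, then

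$$H(t)\le C(2C)^{-2}e^{-\lambda t}+e^{-t}/(4C)\le e^{-\lambda t}/(2C).$$

Extending the interval repeatedly by the factor $1/r_{\max}$ proves the bound for all $t\ge t_0$. Thus $\lambda_*=\liminf_{t\to\infty}(-\log H(t))/t$ is positive. The hypothesis gives $\lambda_*\ge\eta\lambda_*$, so $\lambda_*=\infty$. ∎

*Proof of Theorem 3.* Put $M=B'^{-1}B$ and $Q=M^{-1}$. Couple the two models, multiply by $B'^{-1}$, and rename the light vectors. We obtain

$$MS+N=S'+N'+D,\qquad D\text{ bounded}. \tag{7}$$

In particular $S'=MS+\zeta$ with $\zeta$ light. Call $j$ *matched* if column $j$ of $M$ has exactly one nonzero entry. We must show that every heavy $j$ is matched.

*Step 1: the heavy spans agree.* The variable $S_k'$ is light exactly when $(MS)_k$ is, that is, when $M_{kj}=0$ for all heavy $j$. The same holds with the two models exchanged. So the heavy columns of $B$ and of $B'$ span the same space, and for heavy $j$ all indices $i$ in (6) are heavy.

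*Step 2: if there are heavy indices, one is matched.* Otherwise, take $\theta$ close to 1 in Lemma 5. Then $H=\max_{j\text{ heavy}}H_j$ satisfies the hypothesis of Lemma 6. All heavy sources would be light, a contradiction.

*Step 3: induction on $n$.* The case $n=1$ is trivial. Let $j_0$ be heavy, with $b_{j_0}$ parallel to $b'_{k_0}$. Projecting along $b_{j_0}$ gives two models of the same form in dimension $n-1$.

Let $j\ne j_0$ be heavy. Change the signs of $S_j$ and $b_j$ if necessary, so that $\mathbb Ee^{sS_j}=\infty$ for some $s>0$. By induction, after rescaling $b_k'$ and $S_k'$ for some $k\ne k_0$,

$$b_j=b_k'+\beta b'_{k_0}.$$

Use (7) in this scaling. Since $Q_{jk_0}=0$, the identity $(QM)_{jj}=1$ gives $Q_{jk}=1$. It remains to prove $\beta=0$.

*Step 4: comparison along well-chosen levels.* Let $T(t)=\mathbb P(S_j>t)$. For some $\lambda>0$, the function $g(t)=e^{\lambda t}T(t)$ is unbounded. As in the method of Pólya peaks, choose $t_m\le m$ with $g(t_m)\ge\frac12\sup_{t\le m}g(t)$. Then $t_m\to\infty$, $T(t_m)>0$, and

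$$T(t_m-u)\le2e^{\lambda|u|}T(t_m)\quad\text{for all real }u.$$

Below, no constant depends on $m$. Put $\xi=(QS')_j$, $\nu=(QN)_j$ and $\nu'=(QN')_j$. By (7), $\xi+\nu'$ and $S_j+\nu$ differ by a bounded amount. Also $\nu'$ is independent of $\xi$, and $\nu$ is light and independent of $S_j$. Hence, for some $K_0$ and all real $u$,

$$\mathbb P(\xi>t_m-u)\le2\,\mathbb P(S_j+\nu>t_m-u-K_0)\le Ce^{\lambda|u|}T(t_m). \tag{8}$$

For $K_1$ large, the event

$$\mathcal A_m=\{S_j>t_m,\ |N|\le K_1,\ |S_i|\le K_1\text{ for all }i\ne j\}$$

has probability at least $T(t_m)/2$. On this event, $\xi>t_m-K_2-\nu'$ for a constant $K_2$. Conditioning on $N'$ and using (8) gives

$$\mathbb P(\mathcal A_m,\ |N'|>K)\le C\,T(t_m)\,\mathbb E\big[e^{\lambda|\nu'|}\mathbf 1\{|N'|>K\}\big].$$

Since $N'$ is light, this is at most $T(t_m)/4$ for a large fixed $K$. On the rest of $\mathcal A_m$, equation (7) gives $S_k'>t_m-K_3$ and $|S'_{k_0}|>|\beta|t_m-K_3$. By independence,

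$$\tfrac14T(t_m)\le\mathbb P(S_k'>t_m-K_3)\ \mathbb P(|S'_{k_0}|>|\beta|t_m-K_3).$$

As $Q_{jk}=1$, the variable $\xi$ is $S'_k$ plus an independent variable. The first factor is therefore at most $2\,\mathbb P(\xi>t_m-K_4)$, which is at most $CT(t_m)$ by (8). So the second factor stays bounded away from zero as $t_m\to\infty$. This forces $\beta=0$. ∎

### A.5 Proof of Theorem 4

The two explanations satisfy $B\tilde E+E\approx B'\tilde E'+E'$.

We first show that $A'=A$ whenever every $b_j$ is parallel to some $b'_{\pi(j)}$. The map $\pi$ is a permutation, because $B$ is invertible. Since $B'$ has unit diagonal, $B_{\pi(j),j}\ne0$, so $\pi(j)$ is $j$ or a descendant of $j$. Acyclicity forces $\pi$ to be the identity. The unit diagonals then give $B'=B$.

**Part 1** now follows from Theorem 3.

**Part 2.** The vector $X$ is light, hence so is $\tilde E'$. Let $\Lambda_l,\Lambda'_k$ be the cumulant generating functions of the noises, and put $\psi_i=\Lambda_{E_i}-\Lambda_{E'_i}$. By (2),

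$$\sum_l\Lambda_l(b_l^\top t)+\sum_i\psi_i(t_i)-\sum_k\Lambda'_k(b_k'^\top t)=O(|t|). \tag{9}$$

Suppose $b_j$ is parallel to no column of $B'$. Then $(I-A')b_j$ has two nonzero entries, in positions $k_1$ and $k_2$. Let $v$ be the earliest child of $j$ in a causal order. The edge $j\to v$ is the only directed path from $j$ to $v$, so $B_{vj}=A_{vj}\ne0$.

Let $h_1$ be row $j$ of $I-A$, let $h_2=e_v$, and let $h_3,h_4$ be rows $k_1,k_2$ of $I-A'$. Each has a nonzero inner product with $b_j$; rescale them so that it equals 1. Every term on the left of (9) except $\Lambda_j(b_j^\top t)$ is constant along one of these directions:

- $\Lambda_l(b_l^\top t)$ with $l\ne j$ is constant along $h_1$, since $(I-A)B=I$.
- $\psi_v(t_v)$ is constant along $h_1$, since $A_{jv}=0$ by acyclicity.
- $\psi_i(t_i)$ with $i\ne v$ is constant along $h_2$.
- $\Lambda_k'(b_k'^\top t)$ is constant along $h_3$ if $k\ne k_1$, and along $h_4$ if $k=k_1$.

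Applying $\nabla_{s_1h_1}\cdots\nabla_{s_4h_4}$ to (9) at $t=0$ gives $|D_4\Lambda_j(s)|\le C|s|$. By Lemma 1, $\tilde E_j$ is Gaussian at infinity, a contradiction.

**Part 3.** By Step 1 of Appendix A.4, the heavy columns of $B'$ also span $\mathcal H$. Project both models to $\mathbb R^n/\mathcal H$. The light columns of each model become a basis, and (9) holds there with no terms $\psi_i$.

Suppose the image of $b_j$ has two nonzero coordinates in the second basis. Let $h_3,h_4$ be the corresponding dual vectors, and let $h_1$ be the vector dual to $b_j$ in the first basis. Differencing as above gives $|D_3\Lambda_j(s)|\le C|s|$. By Lemma 1, $\tilde E_j$ is again Gaussian at infinity, a contradiction. If all noises are light and none is Gaussian at infinity, then $\mathcal H=0$ and every column is matched, so $A'=A$. ∎

### A.6 Proofs of Other Results

*Proof of Theorem 5.* Apply Lemma 4 to the noises that are Gaussian at infinity, with $v_j=b_j$, and add the remaining terms $b_l\tilde E_l$ to both sides. This gives $X\approx B\tilde E'+E'$ with the stated noises. The difference in a bounded coupling serves as $\Delta'$.

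If all noises are replaced, $B\tilde E'$ is Gaussian. Successive regressions in any order then write it as a linear acyclic model with independent, possibly degenerate, noises. If nondegenerate noises are required, add an independent bounded variable to each and absorb the change into $\Delta'$. ∎

*Proof of Theorem 6.* Couple the models so that their observations coincide. Then $\tilde E'=M\tilde E+\zeta$, with $M=B'^{-1}B$ and $\zeta=B'^{-1}(\Delta-\Delta')$. By the start of Appendix A.5, it suffices to rule out a column $j$ of $M$ with two nonzero entries. Suppose there is one.

**1)** Lemma 5 gives $H_j(t)\le\varepsilon(t)H_j(rt)+CR(ct)$ for large $t$, with $r\in(0,1]$ and $\varepsilon(t)\to0$. Put $I(L)=\int_0^Lt^{p-1}H_j(t)\,dt$. Since $\zeta\in L^p$ and eventually $\varepsilon(t)\le r^p/2$, we get $I(L)\le C+I(L)/2$ for all $L$. So $\tilde E_j\in L^p$, a contradiction.

**2)** In (6), bound each factor $H_i(x)$ with $i\ne j$ by $H_j(cx)$. For $\theta$ close to 1, the resulting multipliers of $t$ sum to more than 1. Lemma 6 shows that $\tilde E_j$ is light, a contradiction.

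**3)** Let $\Lambda,\Lambda'$ be the cumulant generating functions of $B\tilde E$ and $B'\tilde E'$. Put $L_l(s)=\kappa_l^{\operatorname{sign}s}|s|^\beta$ and $L(t)=\sum_lL_l(b_l^\top t)$, so that $\rho^{-\beta}\Lambda(\rho t)\to L(t)$ as $\rho\to\infty$. For each $p>1$, Hölder's inequality gives

$$p\,\Lambda(\rho t/p)-o(\rho^\beta)\le\Lambda'(\rho t)\le\Lambda(p\rho t)/p+o(\rho^\beta).$$

Letting $\rho\to\infty$ and then $p\to1$ shows that $\rho^{-\beta}\Lambda'(\rho t)\to L(t)$ as well.

Take $h_1,h_3,h_4$ as in part 2 of Appendix A.5. A double difference along $h_3,h_4$ annihilates $\Lambda'$, and hence $L$. A further difference along $h_1$ shows that all third differences of $L_j$ vanish. So $L_j$ is a nonzero polynomial of degree at most two. Since $\beta>1$, this forces $\beta=2$ and $\kappa_j^+=\kappa_j^-$, a contradiction. ∎

*Proof of Theorem 7.* We use an increasing union of closed models, as in [18]. Suppose laws in $\mathcal M_m$, with explanations $(A_l,\tilde E_l,0,\Delta_l)$ obeying the bounds $m$, converge weakly. The vectors $\tilde E_l=(I-A_l)(X_l-\Delta_l)$ are tight, so every subsequence has a further subsequence along which the explanations converge. Independence, acyclicity and the bounds pass to the limit. Hence $\mathcal M_m$ is closed, and every limit point of $A_l$ is the weight matrix of an explanation of the limiting law with zero random error.

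The estimator is defined for every sample, since $P_N$ has bounded support and so lies in some $\mathcal M_m$. It can be chosen measurably by searching fixed countable dense subsets of the $\mathcal M_m$.

Let $P$ be the true law. We have $\mathbb E\,d(P_N,P)\le N^{-1/2}$. By the bounded differences inequality and Borel–Cantelli, almost surely $d(P_N,P)<N^{-1/3}$ for all large $N$. Let $m_0$ be the least $m$ with $P\in\mathcal M_m$. The smaller models are closed and exclude $P$, so eventually the estimator selects $m_0$. The fitted laws converge to $P$. Thus $\hat A_N$ is eventually bounded, and each of its limit points belongs to an explanation of $P$. By Theorem 4, each limit point equals $A$. ∎
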